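\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\G}{\mathfrak{G}}
\newcommand{\codeC}{\mathscr{C}}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\lcm}{lcm}

\title{A Short Proof of the Ball-Size Formulas for Grid Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
García-Claro and Gutiérrez determined the smallest and the largest size of a Manhattan ball of given radius in a finite grid, and with them the Hamming and Gilbert--Varshamov bounds for grid codes. We give a short, self-contained proof of this result for all dimensions, side lengths and radii. A ball at the middle of the grid is largest because it is a Lee ball. A ball at a corner is smallest because reversing an initial segment of each coordinate maps it into any other ball of the same radius. Each size is then read off from one product, without separate calculations for even and odd sides. A short proof of their theorem on cyclic codes is also included.
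\end{abstract}

\maketitle

\section{Introduction}

Let $m_1,\dots,m_n\geq 2$ be integers. The box of integer points $\G=\prod_{i=1}^n[0,m_i-1]$ is the vertex set of a product of $n$ paths, whose graph distance is the Manhattan distance $d(x,y)=\sum_i|x_i-y_i|$. Subsets of $\G$ are called grid codes in \cite{GG}. Such codes arise when symbols stand for voltage levels, as in multilevel flash memories \cite{GDKK}.

The classical bounds of Hamming and Gilbert--Varshamov compare the size of a space with the size of a ball \cite{HP}. For the Lee distance that size is independent of the center. It can be found by generating functions \cite{Ber}, and explicit formulas for even and for odd alphabets appear in \cite{WKH}. For radii below half the alphabet size, a Lee ball is a copy of a Manhattan ball in $\mathbb{Z}^n$ \cite{GW,Etz}. In a finite grid, however, the boundary truncates the balls. One can then work with their average size, as is done asymptotically in \cite{GDKK}, or with their extreme sizes.

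García-Claro and Gutiérrez \cite{GG} take the second route. Their main result says that balls are smallest at the corners and largest at the middle of $\G$, and gives formulas for both sizes \cite[Theorems 5.4, 5.6 and 5.9]{GG}. This makes the two bounds \cite[Theorems 3.1 and 4.2]{GG} explicit. Theirs is the only earlier treatment known to us. It tabulates the balls of a path for three kinds of center, locates the extreme centers by slicing and induction on $n$, and computes the largest size in three cases: all sides odd, all even, and mixed.

The aim of this note is to prove the same result more simply. The table and the inductions are replaced by two direct comparisons of balls, and the three cases by a single formula that contains them. The inclusion of a Manhattan ball in a Lee ball is already recorded in \cite[Section 2]{GG}. Our observation is that at the middle of the grid it is an equality for every radius, which settles the maximum at once. The packing and covering arguments are the classical ones, and the counting uses the same standard generating function as \cite{GG}. No result of \cite{GG} is assumed.

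Section \ref{S2} fixes the notation, and Sections \ref{S3} and \ref{S4} reduce the two bounds to the extreme sizes of a ball. Section \ref{S5} contains the proof of the main result. Section \ref{S6}, which is independent of it, treats the theorem of \cite{GG} on cyclic codes.

\section{Preliminaries}\label{S2}

Throughout, $r$ and $\delta$ are non-negative integers, $[n]=\{1,\dots,n\}$, and $J^c=[n]\setminus J$. The Lee distance on $\G$ is
\[
d_L(x,y)=\sum_{i=1}^n\min\{|x_i-y_i|,\ m_i-|x_i-y_i|\}.
\]
We write $B_r(a)$ and $B_r^L(a)$ for the closed balls in $\G$ with respect to $d$ and $d_L$, and $S_\delta(a)=\{x\in\G: d(x,a)=\delta\}$. Since $d_L\leq d$, we have $B_r(a)\subseteq B_r^L(a)$. Since $d_L(x,y)$ depends only on the residues of $x_i-y_i$ modulo $m_i$, the size of $B_r^L(a)$ does not depend on $a$. Put
\[
\eta_r(\G)=\min_{a\in\G}|B_r(a)|,\qquad \gamma_r(\G)=\max_{a\in\G}|B_r(a)|.
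\]
For an integer $d\geq1$, let $\mathcal{A}_{\G}(n,d)$ be the largest size of a subset of $\G$ whose distinct points are at distance at least $d$. One-point sets are allowed.

\section{Hamming bound}\label{S3}

\begin{theorem}[Hamming bound]\label{hamming}
If $d\geq1$ and $\rho=\lfloor (d-1)/2\rfloor$, then
\[
\mathcal{A}_{\G}(n,d)\leq\frac{\prod_{i=1}^n m_i}{\eta_\rho(\G)}.
\]
Hence a code of minimum distance at least $d$ is optimal if its size is the integer part of this quotient.
\end{theorem}

\begin{proof}
As $2\rho<d$, the $\rho$-balls around the words of an optimal code are disjoint subsets of $\G$. Each has at least $\eta_\rho(\G)$ points.
\end{proof}

\section{Gilbert--Varshamov bound}\label{S4}

\begin{theorem}[Gilbert--Varshamov bound]\label{gilbert}
If $d\geq1$, then
\[
\frac{\prod_{i=1}^n m_i}{\sum_{j=0}^{n}2^j\binom nj\binom{d-1}{j}}
\leq\frac{\prod_{i=1}^n m_i}{\gamma_{d-1}(\G)}\leq\mathcal{A}_{\G}(n,d).
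\]
\end{theorem}

\begin{proof}
No point can be added to an optimal code, so the $(d-1)$-balls around its words cover $\G$. This is the second inequality. For the first, we use the count of \cite{GW}. If $x\in B_{d-1}(a)$ and $x-a$ has $j$ nonzero entries, then $x$ is determined by their positions, their signs, and the partial sums of their absolute values. These sums form a $j$-element subset of $[d-1]$.
\end{proof}

\section{Size of an $r$-ball in $\G$}\label{S5}

As in \cite{GG}, a point $w\in\G$ is \emph{outermost} if $w_i\in\{0,m_i-1\}$ for all $i$, and a point $z\in\G$ is \emph{innermost} if $z_i\in\{\lfloor\frac{m_i-1}{2}\rfloor,\lceil\frac{m_i-1}{2}\rceil\}$ for all $i$. The main result consists of the next two theorems.

\begin{theorem}\label{extreme}
Let $w$ be outermost and $z$ innermost. For all $a\in\G$ and $r\geq 0$,
\[
|B_r(w)|\leq|B_r(a)|\leq|B_r(z)|=|B_r^L(a)|.
\]
In particular, $\eta_r(\G)=|B_r(w)|$ and $\gamma_r(\G)=|B_r(z)|$.
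\end{theorem}

\begin{proof}
Every $x\in\G$ satisfies $|x_i-z_i|\leq m_i/2$ for all $i$, so $d(x,z)=d_L(x,z)$. Therefore
\[
|B_r(a)|\leq|B_r^L(a)|=|B_r^L(z)|=|B_r(z)|.
\]

For the first inequality, reflect coordinates so that $w=0$. Let $\sigma$ be the permutation of $\G$ that reverses the segment $[0,a_i]$ in each coordinate:
\[
\sigma(x)_i=\begin{cases}a_i-x_i&\text{if }x_i\leq a_i,\\ x_i&\text{if }x_i>a_i.\end{cases}
\]
In both cases $|\sigma(x)_i-a_i|\leq x_i$. Thus $\sigma$ maps $B_r(0)$ into $B_r(a)$.
\end{proof}

For integers $s\geq0$ and $j$, let $N_s(j)$ be the coefficient of $t^j$ in $(1-t)^{-s}$. Explicitly, $N_s(j)=\binom{s+j-1}{j}$ for $j\geq0$ and $N_s(j)=0$ for $j<0$. In particular, $N_0(j)$ is $1$ for $j=0$ and $0$ otherwise. Put
\[
E=\{i\in[n]:2\mid m_i\},\qquad k_i=\lceil m_i/2\rceil,\qquad
m(J)=\sum_{i\in J}m_i,\qquad k(J)=\sum_{i\in J}k_i.
\]

\begin{theorem}\label{formulas}
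For all $r\geq0$,
\begin{align}
\eta_r(\G)&=\sum_{J\subseteq[n]}(-1)^{|J|}N_{n+1}\bigl(r-m(J)\bigr),\label{eta}\\
\gamma_r(\G)&=\sum_{\substack{B\subseteq A\subseteq J\subseteq[n]\\ J^c\subseteq E}}
(-1)^{|J|-|A|+|B|}\,2^{|A|}\,N_{|A|+1}\bigl(r-k(B\cup J^c)\bigr).\label{gamma}
\end{align}
If every subscript of $N$ is lowered by one, the two sums give $|S_r(w)|$ and $|S_r(z)|$ respectively, for $w$ outermost and $z$ innermost.
\end{theorem}

\begin{proof}
By the distributive law,
\begin{equation}\label{product}
p(t,a):=\sum_{x\in\G}t^{d(x,a)}=\prod_{i=1}^n\ \sum_{j=0}^{m_i-1}t^{|j-a_i|}.
\end{equation}
The coefficient of $t^r$ is $|S_r(a)|$ in $p(t,a)$, and it is $|B_r(a)|$ in $p(t,a)/(1-t)$.

For $a=w$ the $i$-th factor is $(1-t^{m_i})/(1-t)$, so
\[
p(t,w)=\sum_{J\subseteq[n]}(-1)^{|J|}\frac{t^{m(J)}}{(1-t)^n}.
\]
For $a=z$ the exponents in the $i$-th factor are $0$ once, $1,\dots,k_i-1$ twice each, and, if $i\in E$, also $k_i$ once. That factor is therefore
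\[
-\frac{2t^{k_i}}{1-t}+\frac{2}{1-t}-1+\mathbf{1}_{i\in E}\,t^{k_i}.
\]
Multiply out, and call $B$, $A\setminus B$, $J\setminus A$ and $J^c$ the sets of indices at which the first, second, third and fourth term is chosen. This gives
\[
p(t,z)=\sum_{\substack{B\subseteq A\subseteq J\subseteq[n]\\ J^c\subseteq E}}
(-1)^{|J|-|A|+|B|}\,2^{|A|}\,\frac{t^{k(B\cup J^c)}}{(1-t)^{|A|}}.
\]
Now take coefficients and apply Theorem \ref{extreme}.
\end{proof}

This completes the proof of the main result. The two remarks below compare it with \cite{GG}.

\begin{remark}
Theorem \ref{formulas} contains the formulas of \cite{GG} term by term. Summing the expression for $|S_\delta(w)|$ over $0\leq\delta\leq r$ gives \cite[Theorem 5.6]{GG}. Next, \cite[Theorem 5.9]{GG} describes $p_\delta=|S_\delta(z)|$ in terms of $l_i=\lfloor m_i/2\rfloor$ and $\partial=\sum_i l_i$. The $i$-th factor of $p(t,z)$ has leading term $t^{l_i}$ if $i\in E$ and $2t^{l_i}$ otherwise, so $p_\partial=2^{n-|E|}$. For $0<\delta<\partial$, the three parts of that theorem arise as follows.
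\begin{enumerate}
\item If $E=\emptyset$, then $J=[n]$ and $k_i=l_i+1$, and the term with $A=\emptyset$ vanishes. What remains is part 1, where our pair $(A,B)$ is called $(J,A)$.
\item If $E=[n]$, then $k_i=l_i$ and the term with $J=\emptyset$ vanishes. What remains is part 2, whose correction terms $u_{J,\delta}=(-1)^{|J|}N_0(\delta-k(J^c))$ are our terms with $A=\emptyset$.
\item Part 3 writes $p_\delta$ as the convolution of the sphere sizes for the even and the odd coordinates. This is \eqref{product} with its factors grouped by the parity of $m_i$.
\end{enumerate}
\end{remark}

\begin{remark}
The induction in the proof of \cite[Theorem 5.4]{GG} starts from the identity $|B_r(x)|=\sum_{j=0}^r|B_j((x_1,\dots,x_{n-1}))|$. This fails in general: for $x=(1,1)\in[0,2]^2$ and $r=1$, its two sides are $5$ and $4$. The slices have multiplicities depending on $x_n$, which an inductive proof has to compare as well. The proof of Theorem \ref{extreme} avoids this step.
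\end{remark}

\begin{example}
Let $\G=[0,3]^2$ and $r=2$. By \eqref{eta}, $\eta_2(\G)=N_3(2)=6$. In \eqref{gamma} the terms with $B=J^c=\emptyset$ add up to $24-12+1=13$, those with $|B\cup J^c|=1$ add up to $-2$, and the others vanish. Hence $\gamma_2(\G)=11$, the size of a Lee ball of radius $2$ in $\mathbb{Z}_4^2$. Theorem \ref{hamming} gives $\mathcal{A}_{\G}(2,5)\leq 16/6$, so two opposite corners form an optimal code for $d=5$.
\end{example}

\section{Cyclic codes}\label{S6}

Once a generator of each factor is chosen, a direct product of cyclic groups of orders $m_1,\dots,m_n$ becomes $\G$ with addition modulo $m_i$ in the $i$-th coordinate. Let $\Supp(x)=\{i:x_i\neq0\}$, so that the Hamming distance is $d_H(x,y)=|\Supp(x-y)|$. A distance symbol applied to a code denotes its minimum over pairs of distinct words, and $\Delta_H$ and $\Delta$ denote the maxima of $d_H$ and $d$.

Fix $0\neq e\in\G$, and let $\codeC=\langle e\rangle$ and $S=\Supp(e)$. In this section, for $i\in S$ and $J\subseteq S$,
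\[
l_i=\gcd(e_i,m_i),\quad c_i=\frac{e_i}{l_i},\quad o_i=\frac{m_i}{l_i},\quad
l=\min_{i\in S}l_i,\quad \mathcal{O}_J=\lcm\{o_i:i\in J\},
\]
with $\mathcal{O}_\emptyset=1$. Call $J$ \emph{maximal} if $\mathcal{O}_K\neq\mathcal{O}_J$ whenever $J\subsetneq K\subseteq S$. The empty set is maximal, since every $o_i>1$. Let $\widehat G$ be the subgroup of those $x$ with $\Supp(x)\subseteq S$ and $l_i\mid x_i$ for $i\in S$. Dividing the $i$-th coordinate by $l_i$ identifies $\widehat G$ with the grid $\prod_{i\in S}[0,o_i-1]$, whose Manhattan and Lee distances we denote by $\widehat d$ and $\widehat d_L$. The following is \cite[Theorem 6.1]{GG} in additive notation. The proof condenses the divisibility argument given there.

\begin{theorem}
With this notation, the following hold.
\begin{enumerate}
\item A set $J\subseteq S$ is maximal if and only if $o_j\nmid\mathcal{O}_J$ for all $j\in S\setminus J$.
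\item Let $X$ be the family of maximal sets $J$ with $\mathcal{O}_J<|\codeC|$. The complements of the supports of the nonzero words of $\codeC$ are exactly the sets $J\cup S^c$ with $J\in X$. Hence $d_H(\codeC)=|S|-\max_{J\in X}|J|$ and $\Delta_H(\codeC)=|S|-\min_{J\in X}|J|=|S|$.
\item We have $|\codeC|=\mathcal{O}_S$ and $\codeC\subseteq\widehat G$. For integers $u$ and $v$,
\[
d(ue,ve)=\sum_{i\in\Supp(ue-ve)}l_i\,\bigl|(c_iu\bmod o_i)-(c_iv\bmod o_i)\bigr|.
\]
\item On pairs of words of $\codeC$,
\[
l\,d_H\leq l\,\widehat d_L\leq\max\{d_L,\ l\,\widehat d\,\}\leq d\leq\sum_{i\in S}(m_i-l_i).
\]
The same chain holds for the minimum distances of $\codeC$, and its last term bounds $\Delta(\codeC)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $i\in S$ we have $(ue)_i=l_i(c_iu\bmod o_i)$. As $\gcd(c_i,o_i)=1$, this vanishes exactly when $i$ lies in $Z(u):=\{i\in S:o_i\mid u\}$. Part 3 follows. Enlarging $J$ leaves $\mathcal{O}_J$ unchanged exactly when all the new $o_j$ divide it, which is part 1.

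By part 1, each $Z(u)$ is maximal, because $\mathcal{O}_{Z(u)}\mid u$, and each maximal $J$ equals $Z(\mathcal{O}_J)$. Moreover, $ue\neq0$ means $Z(u)\neq S$, and a maximal $J$ differs from $S$ exactly when $\mathcal{O}_J<\mathcal{O}_S$. Since differences of words are words, this proves part 2.

Finally, the $i$-th coordinates of two words, for $i\in S$, differ in absolute value by $l_is$ with $0\leq s\leq o_i-1$. Put $s'=\min\{s,o_i-s\}$. This coordinate contributes $\min\{s,1\}$, $s'$, $s$, $l_is'$ and $l_is$ to $d_H$, $\widehat d_L$, $\widehat d$, $d_L$ and $d$ respectively. Hence
\[
l\,d_H\leq l\,\widehat d_L\leq d_L\leq d\qquad\text{and}\qquad l\,\widehat d\leq d\leq\sum_{i\in S}(m_i-l_i).
\]
Each of these inequalities passes to minima and maxima over pairs of distinct words, which gives part 4.
\end{proof}

\section*{Conclusion}

The extreme sizes of a ball in a grid follow from one inclusion, one permutation and the expansion of a product. The proof also identifies $\gamma_r(\G)$ as the size of a Lee ball. Consequently the lower bound $|\G|/\gamma_{d-1}(\G)$ of \cite{GG} coincides with the Gilbert--Varshamov bound for Lee codes in $\mathbb{Z}_{m_1}\times\dots\times\mathbb{Z}_{m_n}$.

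\end{document}
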